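\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Hy}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Rep}{\mathcal R}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Programming Associative Memory with Curvature:\\Universality, Dimension, and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
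\begin{document}
\maketitle

\begin{abstract}
An Epanechnikov associative memory creates new states by averaging subsets of its stored patterns. We prove that curvature can decide, subset by subset, which of these states exist. In every dimension $m\ge4$, given $N$ patterns and any family $\F$ of nonempty subsets containing the singletons, we construct a complete metric of nonpositive curvature whose memories are exactly those indexed by $\F$, at prescribed locations. In particular, all $2^N-1$ subset modes occur in dimension four for every $N$; the previous construction needed dimension $N-1$. We also determine the price in robustness. For every family, the best relative retrieval margin $\rho^*$ satisfies $\log(N/\rho^*)\asymp\log N+m^{-1}\log|\F|$, and no amount of negative curvature improves this order. Finally, we show that exponential emergence begins exactly in dimension three. A Hadamard surface carries at most $N^2-N+1$ memories, whereas a three-manifold with curvature arbitrarily close to $-1$ can carry $2^N/N^6$ while retaining every pattern.
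\end{abstract}

\section{Introduction}

Dense associative memories store patterns as minima of an energy \citep{krotov,ramsauer}. With the compactly supported Epanechnikov kernel, the energy can keep every pattern as an exact minimum and also acquire \emph{emergent} minima, each the mean of a subset of the patterns \citep{hoover}. Such a state is useful when its subset is a meaningful combination, and it is an error otherwise. One would therefore like to choose which subsets emerge. Flat space offers little choice: the $\binom N2$ distances between patterns settle the fate of all $2^N-1$ subsets.

\citet{bs} moved this model to Riemannian manifolds and proposed treating curvature as something to design. They showed that Ricci curvature can destabilize a pattern under volume correction, and that a small simplex of $N\le m+1$ patterns realizes every subset mode on any compact $m$-manifold. Their emergence theorems operate at small bandwidth, where curvature is a perturbation and the counts agree with the flat ones. This leaves open the main question behind their proposal. Can curvature create collections of memories that flat geometry cannot, and if so, which ones?

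We answer this question for the geodesic energy. We allow only simply connected manifolds of nonpositive curvature. There, geodesics and means are unique and all balls are convex, so the effects we find cannot come from topology or from a cut locus.

We prove three results.
\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{Universality in dimension four.}
Every family of nonempty subsets that contains the singletons is the exact list of memories for some metric, in each dimension $m\ge4$. The patterns and the locations of the new memories are arbitrary, and no other memory appears (Section~\ref{sec:universal}, Theorem~\ref{thm:universal}). This gives all $2^{2^N-N-1}$ families. Euclidean spaces of all dimensions together give at most $2^{N^3}$.

\item \textbf{A dimension--margin law.}
The construction has relative margin at least $(N|\F|^{1/m})^{-C}$. A packing bound that involves no curvature parameter shows that this is optimal, up to the exponent and a power of $N$, for every family (Section~\ref{sec:robust}, Theorem~\ref{thm:packing} and Corollary~\ref{cor:law}).

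\item \textbf{The threshold dimension for exponential emergence.}
The number of memories is at most quadratic on surfaces. It can be $2^{N-O(\log N)}$ in dimension three, under an arbitrarily small change of the hyperbolic curvature (Section~\ref{sec:low}, Theorem~\ref{thm:threshold}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origins of the ideas we use. The remaining appendices contain the proofs.

\section{The repertoire of an intrinsic memory}\label{sec:model}

\paragraph{Model.}
Let $(\M,g)$ be a Hadamard manifold of dimension $m$: smooth, complete, simply connected, and of sectional curvature $\sec\le0$. Fix distinct patterns $\xi_1,\ldots,\xi_N$ with $N\ge2$, and a bandwidth $h>0$. Write $d_i(x)=d(x,\xi_i)$ and $\beta=2/h^2$. For $\epsilon\ge0$, the geodesic score and energy of \citet{bs} are
\[
 S(x)=\epsilon+\sum_{i=1}^N\bigl(1-d_i(x)^2/h^2\bigr)_+,
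 \qquad E(x)=-\beta^{-1}\log S(x)\quad\text{where }S(x)>0.
\]
A \emph{memory} is a point near which $E$ is $C^2$ and at which $\grad E=0$ and $\Hess E\succ0$. It is \emph{$r$-novel} if its distance from every pattern is at least $r$. Pattern $i$ is \emph{active} at $x$ if $d_i(x)<h$.

\paragraph{Which subsets are remembered?}
For nonempty $A\subseteq[N]$, put $F_A=\frac12\sum_{i\in A}d_i^2$. Nonpositive curvature gives $\Hess F_A\succeq|A|g$. Hence $F_A$ has exactly one critical point, the Fr\'echet mean $x_A$. We define the \emph{repertoire} and its relative \emph{margin} by
\begin{align*}
 \Rep&=\{A\ne\varnothing:\ d_i(x_A)<h\text{ for }i\in A,\ \ d_i(x_A)>h\text{ for }i\notin A\},\\
 \rho&=\min_{A\in\Rep}\ \min_{i\in[N]}\ |d_i(x_A)-h|/h.
\end{align*}
The first assertion below is the Hadamard case of the active-subset description in \citet[Theorem~3]{bs}.

\begin{lemma}[Memories and basins]\label{lem:basic}
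The memories are exactly the points $x_A$ with $A\in\Rep$, and these points are distinct. The negative gradient flow of $E$ carries the open ball of radius $\rho h$ about each memory to that memory.
\end{lemma}

Call a family of nonempty subsets of $[N]$ \emph{admissible} if it contains every singleton. An admissible repertoire retains each pattern as an isolated memory, and its other members index the emergent memories. There are $2^{2^N-N-1}$ admissible families. The standard geometries reach very few of them.

\begin{proposition}[Limits of constant curvature]\label{prop:flat}
In Euclidean space $\R^m$ or hyperbolic space $\Hy^m$, one has $|\Rep|\le\sum_{j=0}^{m+1}\binom Nj$. Over all dimensions, bandwidths and pattern positions, Euclidean space realizes at most $2^{N^3}$ repertoires on $[N]$.
\end{proposition}

\section{Universality: every repertoire in dimension four}\label{sec:universal}

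\begin{theorem}[Curvature realizes every repertoire]\label{thm:universal}
There is an absolute constant $C$ with the following property. Let $m\ge4$, $N\ge2$ and $h>0$. Let $\F$ be any admissible family, and put
\[
 P=N|\F|^{1/m}.
\]
Choose any distinct points $z_A\in\R^m$, $A\in\F$, and store the patterns $\xi_i=z_{\{i\}}$. Then $\R^m$ carries a smooth complete metric with $-P^Ch^{-2}\le\sec\le0$ for which:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Rep=\F$, and the memories are exactly the points $x_A=z_A$, $A\in\F$;
\item the margin satisfies $\rho\ge P^{-C}$;
\item every memory other than a pattern is $0.99h$-novel.
\end{enumerate}
\end{theorem}

Taking all nonempty subsets gives $2^N-1$ memories in dimension four, for every $N$. The family need not have any structure. For example, it may contain a set and exclude all of its proper subsets except the singletons. If $|\F|$ is polynomial in $N$, then the inverse margin and the curvature in units of $h$ are also polynomial in $N$, already for $m=4$.

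\paragraph{From distances to convex functions.}
We start from the product of $\R^{m-2}$ with a strongly curved hyperbolic plane, and place the patterns far out on $N$ rays of that plane. The space resembles a book with one page per pattern and with spine $\R^{m-2}$. The mean of three or more patterns stays close to the spine, because moving into one page takes it away from all the others. We then stretch page $i$ by an amount that depends on the spine coordinate $y$. Convex stretching preserves nonpositive curvature, and it gives
\[
 d_i(y)\approx h+\phi_i(y)
\]
for a convex function $\phi_i$ of our choice. The mean $x_A$ nearly minimizes $\sum_{i\in A}\phi_i$, and pattern $i$ is active where $\phi_i<0$. In flat space, any two squared distance functions differ by an affine function. Here each pattern has a freely chosen convex function of its own.

\paragraph{From convex functions to a repertoire.}
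Each $\phi_i$ is the sum of an affine function and a steep wall. The affine parts push the mean of $A$ toward a point $y_A$ on the unit sphere of the spine. Each desired set $B$ receives a small cap about $y_B$, and the walls make every pattern outside $B$ inactive at $y_B$. The mean of an undesired set lands either in the cap of a larger set or in the region without walls. In both cases it activates the wrong patterns. Pairs need a separate estimate, since a midpoint can leave the spine. Appendices~\ref{app:convex} and~\ref{app:book} give the details.

\section{Robustness: dimension versus margin}\label{sec:robust}

A ball of radius $h$ can have arbitrarily large volume when the curvature is very negative. One might therefore expect curvature to provide any number of well-separated memories. The next bound rules this out.

\begin{theorem}[A packing bound free of curvature]\label{thm:packing}
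On any Hadamard manifold of dimension $m$, a set of memories with pairwise distances at least $\sigma h$ has at most $N^{m+1}(1+4/\sigma)^m$ elements. Consequently
\[
 \rho\le3N^2|\Rep|^{-1/m}.
\]
\end{theorem}

Let $\rho^*(\F,m)$ be the supremum of the margin over all configurations on Hadamard $m$-manifolds whose repertoire is $\F$.

\begin{corollary}[The dimension--margin law]\label{cor:law}
For every $m\ge4$ and every admissible $\F$,
\[
 \log\frac{N}{\rho^*(\F,m)}\ \asymp\ \log N+\frac{\log|\F|}{m},
\]
with absolute implied constants. Thus a sequence of families can be realized with margin $N^{-O(1)}$ if and only if $\log|\F|=O(m\log N)$. For all $2^N-1$ subset modes, the condition is $m=\Omega(N/\log N)$.
\end{corollary}

\paragraph{Why dimension still matters.}
At a memory, the displacements to the active patterns balance in an $m$-dimensional tangent space. By Carath\'eodory's theorem, $m+1$ of them already balance with suitable weights. All memories therefore lie on at most $N^{m+1}$ simplices of weighted means, whatever the volume of the surrounding space. Curvature gives complete control over \emph{which} subsets are remembered, and dimension limits \emph{how many} are remembered robustly. The same law holds with the radius of attracted balls in place of the margin, since balls attracted to different memories are disjoint.

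\section{Low dimensions and closed manifolds}\label{sec:low}

Theorem~\ref{thm:universal} uses two dimensions for the spine and two for the pages. Exponential emergence survives in one dimension fewer, by a different mechanism, and then stops.

\begin{theorem}[Exponential emergence begins in dimension three]\label{thm:threshold}
\textbf{Surfaces.} On every Hadamard surface, $|\Rep|\le N^2-N+1$.

\textbf{Dimension at least three.} Let $m\ge3$ and $N\ge6$. There is a family $\G_N$ of at least $2^N/N^6$ subsets of $[N]$, none a singleton, with the following property. For every $\F\subseteq\G_N$ and $0<\tau<1$, there are a metric on $\Hy^m$, a bandwidth $h$ and $N$ patterns such that
\[
 -1-\tau\le\sec\le-1+\tau,\qquad \Rep\text{ is admissible},\qquad \Rep\cap\G_N=\F.
\]
The metric is conformal to the hyperbolic one and equals it outside a unit ball. The memories indexed by $\F$ are $h/2$-novel.
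\end{theorem}

By Proposition~\ref{prop:flat}, $\Hy^3$ itself carries $O(N^4)$ memories. No pinching of the curvature, however tight, preserves a polynomial bound that is uniform in the bandwidth.

\paragraph{How a small perturbation suffices.}
We place most of the patterns so that their support boundaries nearly share a short curve, and so that exponentially many subsets have nearly the same mean on it. Weak conformal bumps then act as prisms: seen from a small part of the curve, a pattern appears to be slightly displaced. The prisms of pattern $j$ act at scale $\lambda^j$, for a small constant $\lambda$. They move the mean of $A$ to position $\sum_{j\in A}\lambda^j$ along the curve. They also make pattern $j$ active exactly where the $j$th digit of the position is one (Appendix~\ref{app:three}).

\paragraph{Compact state spaces.}
\citet{bs} work on closed manifolds with $h<\inj(\M)$, strongly convex supports and strictly convex squared distances. Both constructions transfer to that setting.

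\begin{corollary}[Closed manifolds]\label{cor:closed}
The repertoires, margins and novelty bounds constructed in Theorems~\ref{thm:universal} and~\ref{thm:threshold} are also realized on closed $m$-manifolds with $\sec\le0$ and $h<\inj(\M)$, on which each support is strongly convex and satisfies $\Hess(d_i^2/2)\succeq g$. In particular, the upper bound $2^N-1$ of \citet[Theorem~3]{bs} is attained for every $N$ in every dimension $m\ge4$.
\end{corollary}

\section{Summary and limitations}
From dimension four on, nonpositive curvature can prescribe the entire set of memories of the geodesic Epanechnikov energy while every pattern stays stored. The best margin is governed by $N|\F|^{1/m}$, and dimension three is the first in which exponentially many memories are possible.

We have not decided whether every admissible family occurs in dimension three. Our construction there controls a $1/N^6$ fraction of all subsets, with a large bandwidth and very small margins. The exponent $C$ in Theorem~\ref{thm:universal} is large and has not been optimized. The metric is built from the desired family, so the results describe what a designed or learned geometry can express; they do not show that training finds it. We do not treat the volume-corrected energy.

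\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Related work and sources of ideas}\label{app:related}

\paragraph{Emergent memories.}
\citet{hoover} introduced the Epanechnikov energy and identified its emergent minima with subset centroids. The intrinsic model, the active-subset description and the simplex with $N\le m+1$ are due to \citet{bs}, whose paper is the closest to ours. They fix the manifold and choose the patterns, whereas we choose the metric. Proposition~\ref{prop:flat} uses the hyperplane counting that they apply on spheres. \citet{wu} study the storage capacity of an associative memory in hyperbolic space; that question concerns the original patterns in a fixed geometry.

\paragraph{Convex codes and set systems of balls.}
Assigning caps of a disk to prescribed subsets is the device used by \citet[Lemma~2.5]{curto} to realize any neural code with a unique maximal codeword by planar convex sets. Our walls adapt it. A memory asks for more than a codeword: the convex sets must be equal-radius balls of one metric, and each desired region must contain the mean of its own centers. \citet{naszodi} showed that translates of a convex body have VC dimension at most three in the plane and can have infinite VC dimension in $\R^3$. Theorem~\ref{thm:threshold} has the same critical dimension. \citet{bhusal} study the VC dimension of metric balls in non-Euclidean spaces. These works concern intersection patterns, without the condition on means.

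\paragraph{Means and nonpositive curvature.}
The tendency of a Fr\'echet mean to stay on the spine of an open book is the stickiness studied by \citet{hotz}. Producing nonpositive curvature from a convex warping function goes back to \citet{bishop}. Theorem~\ref{thm:packing} combines two known principles: Carath\'eodory's theorem for barycenters \citep[see][Theorem~5.24]{boukhateb} and the Lipschitz dependence of a barycenter on its measure \citep[Theorem~6.3]{sturm}. Corollary~\ref{cor:closed} uses radial interpolation in the manner of \citet{farrell} and \citet{pigola}. We prove the versions that we need.

\section{Active sets and upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Suppose $d_i(x)=h$ for some $i$. Add the one-sided derivatives of $S$ along $\grad d_i$ and $-\grad d_i$. Every kernel contributes a nonnegative amount, and kernel $i$ contributes a positive amount. Hence $S$ is not differentiable at $x$, and $x$ is not a memory.

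At any other point, $S=\epsilon+|A|-\beta F_A$ locally, where $A$ is the active set. If $A$ is empty, the score is locally constant and there is no memory. Otherwise the point is critical exactly when it equals $x_A$, and then $\Hess E=\Hess F_A/S\succ0$. Different members of $\Rep$ give points with different active sets.

Let $A\in\Rep$ and $r=d(\cdot,x_A)$. On $\{r<\rho h\}$ the active set is $A$, and $\ip{\grad F_A}{\grad r}\ge|A|r$ by convexity. Along the flow, $\dot r\le-|A|r/(\epsilon+|A|)$, which proves convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Map $\R^m$ into $\R^{m+1}$ by $x\mapsto(x,|x|^2)$, or use the hyperboloid model of $\Hy^m$. The sign of $d_i-h$ becomes the sign of an affine function on $\R^{m+1}$. Distinct memories lie in distinct regions of an arrangement of $N$ hyperplanes, and there are at most $\sum_{j\le m+1}\binom Nj$ regions.

For the second claim, rescale to $h=1$ and put $D_{ij}=|\xi_i-\xi_j|^2$. Then
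\[
 |x_A-\xi_j|^2-1=\frac1{|A|}\sum_{i\in A}D_{ij}-\frac1{2|A|^2}\sum_{i,l\in A}D_{il}-1.
\]
So $\Rep$ is determined by the signs of $K=N(2^N-1)$ affine functions of $n=\binom N2$ variables. The number of sign vectors, zeros allowed, is at most $\sum_{j\le n}2^j\binom Kj\le(2K+1)^n$. Since $2K+1\le4^N$, this is at most $2^{N^3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
At a memory $x$ with active set $A$, we have $\sum_{i\in A}\log_x\xi_i=0$. Carath\'eodory's theorem in $T_x\M$ gives $I\subseteq A$ with $|I|\le m+1$ and a probability vector $w$ on $I$ such that $\sum_{i\in I}w_i\log_x\xi_i=0$. There are at most $N^{m+1}$ possible sets $I$.

Let memories $x,x'$ have the same $I$, with weights $w,w'$. The function $F_w=\frac12\sum_Iw_id_i^2$ has Hessian at least $g$ and is critical at $x$. Every $i\in I$ is active at $x'$, so
\[
 d(x,x')\le\norm{\grad F_w(x')}
 =\Bigl\lVert\sum_{i\in I}(w_i-w_i')\log_{x'}\xi_i\Bigr\rVert\le h\norm{w-w'}_1.
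\]
Thus $\sigma h$-separated memories with the same $I$ have $\sigma$-separated weights. The weights lie in a simplex of dimension at most $m$ and $\ell_1$-diameter at most $2$. Comparing volumes of balls in its affine hull bounds their number by $(1+4/\sigma)^m$.

Any two memories disagree on the activity of some pattern, so they are at least $2\rho h$ apart. Since $\rho\le1$, we get $|\Rep|\le N^{m+1}(1+2/\rho)^m\le(3N^2/\rho)^m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Theorems~\ref{thm:universal} and~\ref{thm:packing} give $P^{-C}\le\rho^*\le\min\{1,3N^3/P\}$. Since $2\le N\le P$, it follows that $\frac15\log P\le\log(N/\rho^*)\le(C+1)\log P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, surface part]
We first show that two support circles meet at most twice. On the bisector $\Sigma=\{d_i=d_j\}$, the gradients of $d_i$ and $d_j$ differ, since equal distances and equal gradients would force $\xi_i=\xi_j$. So $\Sigma$ is a properly embedded one-dimensional submanifold. At a critical point of $d_i|_\Sigma$, the two unit gradients are parallel, hence opposite. Such a point is the midpoint of $\xi_i$ and $\xi_j$.

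The proper function $d_i$ has a minimum on each component of $\Sigma$, and it would have a second critical point on a compact component. Therefore $\Sigma$ is a single line, and $d_i$ is strictly monotone on each side of the midpoint. It takes the value $h$ at most twice.

The first circle bounds two regions of the plane $\M$. For $j\ge2$, the earlier circles cut the $j$th into at most $2(j-1)$ arcs, and each arc adds at most one region. There are thus at most $N^2-N+2$ regions. The active set is constant on each region and empty on the unbounded one.
\end{proof}

\section{Convex functions that encode a family}\label{app:convex}

In this appendix and the next, $4\le m\le N+3$ and $n=m-2$. We assume that $\F'=\{A\in\F:|A|\ge2\}$ is nonempty. The other cases are handled at the end of Appendix~\ref{app:book}. The letter $C$ denotes absolute constants. Given functions $\phi_i$ on $\R^n$, write
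\[
 \Phi_A=\sum_{i\in A}\phi_i,\qquad
 D_A=\begin{cases}\frac12|\phi_i-\phi_j|,&A=\{i,j\},\\0,&|A|\ge3.\end{cases}
\]
The term $D_A$ will bound the distance of the mean from the spine.

\begin{lemma}[Convex encoding]\label{lem:code}
There are $\mu\in[P^{-C},1]$ and convex, coercive, $1$-Lipschitz functions $\phi_i:\R^n\to[-1,\infty)$ with $\phi_i(0)\le0$ and the following property. If $|A|\ge2$ and $\Phi_A(y)\le\min\Phi_A+\mu$, then $|y|\le2$ and:
\begin{enumerate}[label=(\alph*),noitemsep]
\item if $A\in\F$, then $\phi_i(y)\le-\mu$ for $i\in A$ and $\phi_i(y)\ge\mu$ for $i\notin A$;
\item if $A\notin\F$, then either some $l\notin A$ has $\phi_l(y)+D_A(y)\le-\mu$, or $|A|\ge3$ and some $j\in A$ has $\phi_j(y)\ge\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a member $M$ of $\F'$ that is maximal under inclusion. Let $L=|\F|$, and let $\mathcal L$ consist of $\F'$ and all two-element sets. Then $L\ge3$ and $|\mathcal L|\le L^2$. Put
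\[
 Q=\lceil2L^{4/(n-1)}\rceil,\quad U=NQn,\quad \theta=U^{-2},\quad T=40NU^3,\quad V=2T^2U.
\]
Because $n-1\ge m/4$ and $n\le N+1$, we have $100\le V\le P^C$. Also $\theta^2/10\ge1/V$.

\paragraph{Separated directions.}
For $u_1,\ldots,u_N\in\{1,\ldots,Q\}^n$, write $u_A=\sum_{i\in A}u_i$, and define
\[
 v_i=T^2u_i\quad(i\in M),\qquad v_j=u_j-Tu_M\quad(j\notin M),\qquad v_A=\sum_{i\in A}v_i.
\]
These are integer vectors with $1\le|u_A|\le U$ and $|v_A|\le V$ for nonempty $A$. We choose the $u_i$ so that the following pairs are linearly independent:
\begin{itemize}[noitemsep]
\item $v_A$ and $v_B$, for distinct $A,B\in\mathcal L$;
\item $u_{B\cap M}$ and $u_M$, for $B\in\F'\setminus\{M\}$ with $B\cap M\ne\varnothing$.
\end{itemize}
Note that $B\cap M\ne M$ in the second condition, by maximality of $M$.

To see that such a choice exists, draw all entries independently and uniformly. The linear substitution from $(u_i)$ to $(v_i)$ is invertible. Hence each listed pair has the form $(\sum c_iu_i,\sum c_i'u_i)$ with $c,c'\in\R^N$ linearly independent. View the pair as an $n\times2$ matrix. Its rows are independent, and each lies on a given line through the origin with probability at most $1/Q$. If the rank is below two, one row spans all the others. This has probability at most $nQ^{-(n-1)}\le(2/Q)^{n-1}\le L^{-4}$. There are at most $L^4/2+L<L^4$ listed pairs, so some choice works.

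Write $\hat u=u/|u|$. If $A\cap M\ne\varnothing$, then $|T^{-2}v_A-u_{A\cap M}|\le2NU/T=\theta/20$. If $A$ is nonempty and misses $M$, then $|(T|A|)^{-1}v_A+u_M|\le\theta/20$. In both cases $v_A\ne0$, so $|v_A|\ge1$. Put $y_A=\hat v_A$ and $y_j=y_{\{j\}}$. The inequality $|\hat a-\hat b|\le2|a-b|/|b|$ gives
\begin{equation}\label{eq:directions}
 |y_A-\hat u_{A\cap M}|\le\theta/10\quad(A\cap M\ne\varnothing),\qquad
 |y_A+\hat u_M|\le\theta/10\quad(A\cap M=\varnothing).
\end{equation}
Two independent integer vectors span a parallelogram of area at least one. If their norms are at most $R$, their directions are therefore at least $R^{-2}$ apart. Hence
\begin{equation}\label{eq:separated}
 |y_A-y_B|\ge V^{-2}\qquad(A\ne B\text{ in }\mathcal L).
\end{equation}
The same fact for the vectors $u_{B\cap M}$ and $u_M$, together with \eqref{eq:directions}, shows that for $j\notin M$,
\begin{equation}\label{eq:antipodal}
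 |y_A+y_j|\le\theta/5\quad(A\supseteq M),\qquad
 |y_B+y_j|\ge4\theta/5\quad(B\in\F'\setminus\{M\}).
\end{equation}

\paragraph{Affine parts.}
Define
\[
 \ell_i(y)=-\ip{v_i}y-5V\quad(i\in M),\qquad
 \ell_j(y)=-\ip{v_j}y-(1-\theta^2/8)|v_j|\quad(j\notin M).
\]
On the unit sphere,
\begin{equation}\label{eq:range}
 -6V\le\ell_i\le-4V\quad(i\in M),\qquad -2V\le\ell_j\le V\quad(j\notin M),
\end{equation}
and $\ell_j(y)=\frac12|v_j|(\theta^2/4-|y+y_j|^2)$ for $j\notin M$. With \eqref{eq:antipodal}, this gives
\begin{equation}\label{eq:signs}
 \ell_i(y_B)\le-1/V\quad(i\in B\in\F'),\qquad
 \ell_j(y_A)\ge1/V\quad(A\supseteq M,\ j\notin M).
\end{equation}

\paragraph{Walls.}
Put $\gamma=V^{-10}$ and $W=V^{12}$. The \emph{cap} of $B\in\F'$ is the set $\{y:\ip{y_B}y>1-\gamma\}$. Define
\[
 \omega_i(y)=\max\Bigl(\{0,\ |y|-1\}\cup\{\ip{y_B}y-1+\gamma:\ B\in\F',\ i\notin B\}\Bigr),
 \qquad f_i=\ell_i+W\omega_i.
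\]
Set $\phi_i=f_i/(2W)$ and $\mu=\gamma/(4W)$. Each $f_i$ is convex, coercive and $(V+W)$-Lipschitz, with $f_i\ge-6V$ and $f_i(0)\le0$. So $\phi_i$ has the required general properties. It remains to prove (a) and (b) for the $f_i$, with $\gamma/2$ in place of $\mu$.

\paragraph{Near-minimizers.}
Let $y$ minimize $\sum_{i\in A}f_i$ to within $\gamma/2$. Put
\[
 \omega=\max_{i\in A}\omega_i(y),\qquad s=1+\omega-\ip{y_A}y,\qquad c_A=\sum_{i\in A}\ell_i(y_A).
\]
Since $|y|\le1+\omega$, we have $s\ge0$ and $|y-y_A|^2\le\omega^2+2s$. Moreover,
\begin{equation}\label{eq:growth}
 \sum_{i\in A}f_i(y)\ge c_A+|v_A|(s-\omega)+W\omega\ge c_A+|v_A|s+W\omega/2.
\end{equation}
All walls vanish at $(1-\gamma)y_A$, where the sum equals $c_A+|v_A|\gamma$. Comparison with \eqref{eq:growth} yields
\begin{equation}\label{eq:near}
 s\le3\gamma/2,\qquad W\omega\le3V\gamma=3V^{-9},\qquad |y-y_A|\le2V^{-5}.
\end{equation}
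In particular $|y|\le2$. If $y$ lies in the cap of $B$, then $|y-y_B|^2\le\omega^2+2\omega+2\gamma$, so
\begin{equation}\label{eq:incap}
 |y-y_B|\le2V^{-5}.
\end{equation}
By \eqref{eq:separated}, $y$ lies in at most one cap. Each $\ell_i$ is $V$-Lipschitz, so it changes by at most $2V^{-4}$ over the distances in \eqref{eq:near} and \eqref{eq:incap}.

\paragraph{Desired sets.}
Let $A\in\F'$. For $i\in A$, \eqref{eq:signs} and \eqref{eq:near} give $f_i(y)\le-1/(2V)$. By \eqref{eq:separated}, the point $y_A$ lies in no cap but its own. The walls of the members of $A$ therefore vanish at $y_A$, and the minimum is at most $c_A$. Now \eqref{eq:growth} gives $s\le\gamma/2$, so $\ip{y_A}y\ge1-\gamma/2$. For $l\notin A$, it follows that $\omega_l(y)\ge\gamma/2$ and $f_l(y)\ge-7V+V^2/2\ge1$. This proves (a).

\paragraph{Undesired sets.}
Let $A\notin\F$. Suppose first that $y$ lies in the cap of some $B\in\F'$ with $B\supseteq A$. Then $|y_A-y_B|\le4V^{-5}$, so $A\notin\mathcal L$ by \eqref{eq:separated}. Thus $|A|\ge3$ and $D_A=0$. Choose $l\in B\setminus A$. Since $y$ lies in no other cap, $\omega_l(y)=(|y|-1)_+\le\omega$. Equations \eqref{eq:signs}, \eqref{eq:near} and \eqref{eq:incap} give $f_l(y)\le-1/(2V)$, as required.

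Otherwise, any cap containing $y$ belongs to a set that misses some $i\in A$, and so it appears in the definition of $\omega_i$. Hence $\omega_l(y)\le\omega$ for every $l\in[N]$, and
\[
 |f_l(y)-\ell_l(y_A)|\le3V^{-4}\qquad(l\in[N]).
\]
If $A\supseteq M$, the inclusion is strict and $|A|\ge3$. Any $j\in A\setminus M$ then has $f_j(y)\ge1/(2V)$ by \eqref{eq:signs}. If $A\not\supseteq M$, choose $l\in M\setminus A$. By \eqref{eq:range}, for all $i,j$,
\[
 f_l(y)+\tfrac12|f_i(y)-f_j(y)|\le-4V+\tfrac72V+6V^{-4}\le-1.
\]
This proves (b).
\end{proof}

\section{Proof of the universality theorem}\label{app:book}

Take $\phi_i$ and $\mu$ from Lemma~\ref{lem:code}. For a sufficiently large absolute constant $C_1$, put
\[
 \eta=\frac{\mu}{C_1N},\qquad \kappa=\eta^{-2},\qquad h=\eta^{-3}.
\]
We rescale to the prescribed bandwidth at the end. All constants in $O(\eta)$ below are absolute and independent of $C_1$.

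\paragraph{The metric.}
Let $\psi_i$ be the convolution of $\phi_i+1$ with the centered Gaussian of covariance $\eta^2I/n$. It is smooth, convex, nonnegative and $1$-Lipschitz, with
\[
 |\psi_i-\phi_i-1|\le\eta,\qquad \nabla^2\psi_i\preceq(\sqrt n/\eta)I.
\]
Fix a smooth $\chi:\R\to[0,2]$ supported in $(1,2)$ with $\int\chi=1$.

Let $Z$ be the hyperbolic plane of curvature $-\kappa^2$. Draw $N$ rays from a point $o\in Z$ at equal angles. Extend ray $i$ to a complete geodesic, and let $(s_i,t_i)$ be Fermi coordinates along it. Thus
\[
 g_Z=ds_i^2+\cosh^2(\kappa s_i)\,dt_i^2,
\]
the point $o$ is $(0,0)$, and the ray is $\{s_i=0,\ t_i\ge0\}$. By the formula for the angle of parallelism, the half-plane $\{t_i\ge1/2\}$ is seen from $o$ within angle $2e^{-\kappa/2}<\pi/N$ of ray $i$. These half-planes are therefore disjoint.

On $\M=\R^n\times Z$, define
\begin{equation}\label{eq:metric}
 g=\eta^{-2}|dy|^2+ds_i^2+\bigl(\cosh(\kappa s_i)+\chi(t_i)\psi_i(y)\bigr)^2dt_i^2
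 \qquad\text{on }\{t_i>1/2\},
\end{equation}
and let $g$ be the product metric $\eta^{-2}|dy|^2+g_Z$ elsewhere. The metric is smooth. It dominates the product metric, so it is complete. Place $\xi_i$ at $y=0$, $s_i=0$, $t_i=h-1$.

\paragraph{Curvature.}
In the coordinates $w=(y/\eta,s_i)$ and $t=t_i$, the metric \eqref{eq:metric} is $|dw|^2+f(w,t)^2dt^2$. For the orthonormal coframe $(dw^a,f\,dt)$, the only nonzero connection forms are $\pm(\partial_af)\,dt$. The only nonzero curvature forms are then $\pm\sum_b(\partial_a\partial_bf)\,dw^b\wedge dt$. Every tangent plane has an orthonormal basis $v$, $\cos\alpha\,u+\sin\alpha\,f^{-1}\partial_t$, where $u,v$ are orthonormal $w$-directions. Its sectional curvature is
\[
 -\sin^2\alpha\ \nabla_w^2f(v,v)/f.
\]
The matrix $\nabla_w^2f$ is block diagonal, with blocks $\eta^2\chi\nabla^2\psi_i$ and $\kappa^2\cosh(\kappa s_i)$. Both lie between $0$ and $\kappa^2f$. Hence $-\kappa^2\le\sec\le0$, and $\M$ is a Hadamard manifold.

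\paragraph{Distances to the patterns.}
Call $\R^n\times\{o\}$ the \emph{spine}. For $x\in\M$, let $y$ be its first coordinate and $r$ its distance to the spine. Put $b_i(x)=d_i(x)-h$.

\begin{lemma}[Distance estimates]\label{lem:dist}
For every $i$,
\begin{align}
 b_i(x)&\le\phi_i(y)+(1+\eta)r+6\eta&&\text{if }|y|\le2,\ r\le2,\label{eq:U}\\
 b_i(x)&\ge(1-\eta)\phi_i(y)-(1+\eta)r-6\eta&&\text{for all }x.\label{eq:L1}
\end{align}
If $d(x,(0,o))\le h+1$, then for all but at most one index $i$,
\begin{equation}\label{eq:L2}
 b_i(x)\ge(1-\eta)\bigl(\phi_i(y)+r\bigr)-6\eta.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\bar y,o)$ be a nearest spine point to $x$. Then $|\bar y-y|\le\eta r$. Under the hypotheses of \eqref{eq:U}, $|\bar y|\le3$. From $(\bar y,o)$, follow ray $i$ with $\bar y$ fixed until $t_i=2$. Then follow the straight segment to $\xi_i$ in the flat set $\{s_i=0,\ t_i\ge2\}$. This path has length at most
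\[
 2+\psi_i(\bar y)+\sqrt{(h-3)^2+9\eta^{-2}}\le h+\phi_i(\bar y)+6\eta.
\]
The triangle inequality and the Lipschitz bound on $\phi_i$ give \eqref{eq:U}.

For the lower bounds, consider a unit-speed path from $x$ to $\xi_i$ whose $Z$-component is within $\eta$ of $o$ at some time $\lambda_0$. At that time $|t_i|\le\eta$. Let $\lambda$ be the first later time at which $t_i=2$. The speed is everywhere at least $(1+\chi(t_i)\psi_i)|\dot t_i|$. Up to time $\lambda$, the first coordinate stays within $\eta\lambda$ of $y$. Hence
\[
 \lambda-\lambda_0\ge2-\eta+\psi_i(y)-\eta\lambda\ge3+\phi_i(y)-2\eta-\eta\lambda.
\]
It follows that $\lambda\ge(1-\eta)(\phi_i(y)+\lambda_0)+3-5\eta$. The rest of the path has length at least $h-3$, so
\begin{equation}\label{eq:path}
 \text{length}\ \ge\ h+(1-\eta)\bigl(\phi_i(y)+\lambda_0\bigr)-5\eta.
\end{equation}
Applying this to paths from $(\bar y,o)$, with $\lambda_0=0$, and using $b_i(x)\ge b_i(\bar y,o)-r$ proves \eqref{eq:L1}.

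Finally, let $d(x,(0,o))\le h+1$. By \eqref{eq:U}, every pattern is within $h+1$ of $(0,o)$. The geodesic from $x$ to $\xi_i$ thus has length at most $3h$. If its $Z$-component stays farther than $\eta$ from $o$, its polar angle changes by at most
\[
 \frac{3h\kappa}{\sinh(\kappa\eta)}=\frac{3\eta^{-5}}{\sinh(1/\eta)}<\frac\pi N.
\]
The $Z$-component of $x$ then makes an angle less than $\pi/N$ with ray $i$, which is possible for at most one $i$. For every other index, \eqref{eq:path} applies with $\lambda_0\ge r-\eta$, because the metric is a product near the spine. This proves \eqref{eq:L2}.
\end{proof}

\paragraph{Locating the means.}
Let $k=|A|\ge2$, and let $y,r,b_i$ now refer to the point $x_A$. In a Hadamard manifold, a mean lies in every closed ball that contains its patterns. So \eqref{eq:L2} is available at $x_A$. Call an index \emph{exceptional} if it violates \eqref{eq:L2} there.

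Let $y^*$ minimize $\Phi_A$, and put $\Phi^*=\Phi_A(y^*)\le\Phi_A(0)\le0$. We have $|y^*|\le2$, and $|\phi_i|\le2$ on the ball of radius two. Lemma~\ref{lem:dist} gives $|b_i(y^*,o)|\le3$. Compare $2F_A=kh^2+2h\sum_Ab_i+\sum_Ab_i^2$ at $x_A$ and at $(y^*,o)$. By \eqref{eq:U},
\begin{equation}\label{eq:compare}
 \sum_{i\in A}b_i\le\Phi^*+6k\eta+\frac{9k}{2h}\le\Phi^*+7k\eta.
\end{equation}
Use \eqref{eq:L2} for $k-1$ members of $A$ and \eqref{eq:L1} for the remaining one. Since $\Phi^*\le0$, we obtain
\begin{equation}\label{eq:sticky}
 (1-\eta)\bigl(\Phi_A(y)-\Phi^*\bigr)+(k-2-k\eta)\,r\le13k\eta.
\end{equation}

\paragraph{Three or more patterns.}
For $k\ge3$, the coefficient of $r$ in \eqref{eq:sticky} is at least $k/4$. Hence $r=O(\eta)$ and $\Phi_A(y)-\Phi^*=O(N\eta)\le\mu$. Lemma~\ref{lem:code} applies to $y$, and in particular $|y|\le2$. By \eqref{eq:U} and \eqref{eq:L1},
\begin{equation}\label{eq:large}
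 b_l=\phi_l(y)+O(\eta)\qquad(l\in[N]).
\end{equation}

\paragraph{Pairs.}
Let $A=\{i,j\}$, labelled so that $j$ is not exceptional. The mean is the midpoint, so \eqref{eq:compare} gives
\begin{equation}\label{eq:pairin}
 b_i=b_j\le\tfrac12\Phi^*+7\eta\le\tfrac12\bigl(\phi_i(y)+\phi_j(y)\bigr)+7\eta.
\end{equation}
Since $\Phi^*\le0$ and $\phi_j\ge-1$, \eqref{eq:L2} for $j$ shows that $r\le2$. Then \eqref{eq:sticky} gives $\Phi_A(y)-\Phi^*=O(\eta)\le\mu$, so Lemma~\ref{lem:code} again applies to $y$. Combining \eqref{eq:L2} for $j$ with \eqref{eq:pairin} gives $r\le D_A(y)+O(\eta)$. We claim that
\begin{equation}\label{eq:pairout}
 \phi_l(y)-O(\eta)\le b_l\le\phi_l(y)+D_A(y)+O(\eta)\qquad(l\notin A).
\end{equation}
The upper bound follows from \eqref{eq:U}. The lower bound follows from \eqref{eq:L2} unless $l$ is exceptional. In that case \eqref{eq:L2} holds for both $i$ and $j$. Adding these two bounds and using \eqref{eq:pairin} gives $r=O(\eta)$, and \eqref{eq:L1} proves the claim.

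\paragraph{The repertoire.}
Choose $C_1$ so that the errors in \eqref{eq:large}--\eqref{eq:pairout} are at most $\mu/2$. If $A\in\F'$, Lemma~\ref{lem:code}(a) gives $b_i\le-\mu/2$ for members and $b_l\ge\mu/2$ for nonmembers. So $A\in\Rep$. If $A\notin\F$, Lemma~\ref{lem:code}(b) gives a nonmember with $b_l<0$ or a member with $b_j>0$. So $A\notin\Rep$.

A path between two patterns must leave one half-plane $\{t_i\ge1/2\}$ and enter another. Thus $d(\xi_i,\xi_j)\ge2h-3$, and every singleton lies in $\Rep$. We conclude that $\Rep=\F$ and
\[
 \rho\ge\frac{\mu}{2h}=\frac{\mu\eta^3}2\ge P^{-C},\qquad \kappa^2h^2=\eta^{-10}\le P^C.
\]
At each emergent memory $r\le2$, so \eqref{eq:L1} gives $d_l\ge h-4\ge0.99h$ for all $l$.

\paragraph{Remaining cases and prescribed locations.}
If $\F'$ is empty, use Euclidean patterns at mutual distances at least $2h$. If $m>N+3$, carry out the construction in dimension $N+3$ and take the product with a Euclidean factor. This changes neither the means nor their distances to the patterns. The bounds persist with $2C$ in place of $C$, because $N|\F|^{1/(N+3)}\le2N\le P^2$.

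Multiplying the metric by a constant gives the prescribed bandwidth. The manifold is diffeomorphic to $\R^m$, and diffeomorphisms of $\R^m$ act transitively on tuples of distinct points of any given length. Push the metric forward by a diffeomorphism that sends $x_A$ to $z_A$ for each $A\in\F$. Together with Lemma~\ref{lem:basic}, this proves Theorem~\ref{thm:universal}.\qed

\section{Exponential emergence under almost constant curvature}\label{app:three}

Notation in this appendix is independent of the previous two. Let $g_0$ and $d^0$ be the metric and distance of $\Hy^m$, with curvature $-1$. Gradients and norms refer to $g_0$.

\begin{lemma}[A prism]\label{lem:prism}
There are $c_0,C_0>0$, depending only on $m$, with the following property. Let $\xi$ and $\xi'$ be at the same distance $\ell\ge2$ from $p$, and let them subtend an angle $\alpha$ at $p$. Suppose $0<r\le c_0$ and $\alpha\le c_0r$. Put
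\[
 t=d^0(\cdot,\xi),\qquad w=d^0(\cdot,\xi')-t,\qquad \varrho(x)=\sinh(\ell)\,\angle_\xi(x,p),
\]
and let $\mathcal C=\{\varrho\le4r,\ t\le\ell+r\}$, a thin cone with apex $\xi$. Then $\norm w_{C^3(B_1(p))}\le C_0\alpha$, and there is a smooth function $\Omega$ such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Omega$ is supported in $\mathcal C\cap\{\ell-\frac23\le t\le\ell-\frac13\}$, and $\norm\Omega_{C^2}\le C_0\alpha/r\le\frac12$;
\item for the metric $(1+\Omega)g_0$, every $x\in B_r(p)$ is joined to $\xi$ by a geodesic that lies in $\mathcal C$ and has length $d^0(x,\xi')$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rotation through angle $\alpha$ about $p$ takes $\xi$ to $\xi'$. Its Killing field has bounded derivatives on $B_1(p)$. A hyperbolic distance function has bounded derivatives of orders one to four wherever it is at least one. Integrating along the rotation gives $\norm w_{C^3(B_1(p))}=O(\alpha)$.

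Both $t$ and $t+w$ have unit gradient, so
\begin{equation}\label{eq:eikonal}
 2\ip{\grad t}{\grad w}=-|\grad w|^2.
\end{equation}
Since $w(p)=0$, this gives $w=O(\alpha^2)$ on the axis of $\mathcal C$ inside $B_1(p)$. Points of $\mathcal C$ are within $O(r)$ of the axis. Hence $w=O(\alpha r)$ on $\mathcal C'=\mathcal C\cap\{t\ge\ell-\frac23\}$, which lies in $B_1(p)$ when $c_0$ is small.

Let $\chi(t)$ be a smooth step of fixed shape, equal to $0$ for $t\le\ell-\frac23$ and to $1$ for $t\ge\ell-\frac13$. Put $u=t+\chi(t)w$. By \eqref{eq:eikonal}, $|\grad u|^2=1+\Omega_0$, where
\[
 \Omega_0=2\chi'w+(\chi'w)^2+\chi(\chi-1-\chi'w)|\grad w|^2.
\]
This vanishes unless $\ell-\frac23\le t\le\ell-\frac13$. On $\mathcal C'$ it is $O(\alpha r)$, and its first two derivatives are $O(\alpha)$. Let $\zeta$ be a fixed smooth cutoff equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$, and put $\Omega=\zeta(\varrho/r)\Omega_0$. The first two derivatives of $\zeta(\varrho/r)$ on $\mathcal C'$ are $O(r^{-1})$ and $O(r^{-2})$. The product rule proves (a).

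For $x\in B_r(p)$ we have $\varrho(x)\le2r$. Follow $-\grad u=-\grad t+O(\alpha)$ from $x$. Until $t$ reaches $\ell-\frac23$, it decreases at rate $1+O(\alpha)$, while $\varrho$ changes at rate $O(\alpha)$. For small $c_0$, the curve therefore stays in $\{\varrho<3r\}$. After that, $u=t$ and the curve runs radially to $\xi$. In $\{\varrho<3r\}$, the function $u$ has unit gradient for $(1+\Omega)g_0$, so its gradient lines are geodesics of that metric. The length of our curve is $u(x)=d^0(x,\xi')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, dimension at least three]
Put $n=\lfloor(N-2)/2\rfloor$ and $k=\lfloor n/2\rfloor\ge1$. Patterns $1,\ldots,2n$ will be switched on and off. Patterns $2n+1$ and $2n+2$ are \emph{anchors}, active at every memory that we construct. If $N$ is odd, place the last pattern far from all the others and ignore it.

\paragraph{The family.}
There are at least $2^n/(n+1)$ subsets of $[n]$ of size $k$, and their sums take at most $n^2$ values. Choose a sum $\sigma$ shared by a collection $\G^0$ of at least $2^n/(n+1)^3$ of them. Set
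\[
 \G_N=\bigl\{A'\cup(n+A'')\cup\{2n+1,2n+2\}:\ A',A''\in\G^0\bigr\}.
\]
Since $2n\ge N-3$ and $n+1\le N/2$, we have $|\G_N|\ge4^n/(n+1)^6\ge2^N/N^6$.

\paragraph{A nearly degenerate configuration.}
Put $H=2k+\sqrt2$. Fix $0<\lambda\le1/100$ with $H\lambda$ sufficiently small in terms of $m$ and $\tau$. We let $\eta\downarrow0$ with $N,m,\lambda$ fixed, and set
\[
 h=1/\eta,\qquad \delta=\eta^{3/2},\qquad\text{so that}\quad \eta^2\ll\delta\ll\eta.
\]
Use normal coordinates at a point $o\in\Hy^m$, with orthonormal vectors $e_1,e_2,e_3$. Let $\vartheta_0=\arccos\frac1{2k}$, and define
\[
 \vartheta_i=-\vartheta_{n+i}=\vartheta_0+\eta(i-\sigma/k)\quad(i\in[n]),\qquad
 \vartheta_{2n+1}=-\vartheta_{2n+2}=3\pi/4.
\]
Let $\nu_j=\cos\vartheta_j\,e_1+\sin\vartheta_j\,e_2$ and $\xi_j=\exp_o(a_jh\nu_j)$, where $a_j=1$ for $j\le2n$ and $a_j=1/\sqrt2$ for the anchors. For $A\in\G_N$, the terms linear in $\eta$ cancel by the choice of $\sigma$, and the anchors cancel the leading term $2k\cos\vartheta_0\,e_1=e_1$. Thus
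\begin{equation}\label{eq:balance}
 \sum_{j\in A}a_j\nu_j=O(\eta^2)=o(\delta),\qquad \sum_{j\in A}a_j=H.
\end{equation}

Write $d_j^0=d^0(\cdot,\xi_j)$ and $x^\perp=x-\ip{\nu_j}x\nu_j$. Uniformly for large $h$,
\begin{align*}
 d_j^0(x)&=a_jh-\ip{\nu_j}x+\tfrac12\coth(a_jh)|x^\perp|^2+O(|x|^3),\\
 \grad d_j^0(x)&=-\nu_j+\coth(a_jh)\,x^\perp+O(|x|^2).
\end{align*}
Define the curve $\Gamma(y)=\delta ye_3+k\delta^2y^2e_1$ for $0\le y\le1$. For any index set $A$, let $y_A=\sum_{j\in A,\,j\le2n}\lambda^j$. The intended means are
\[
 z_A=\Gamma(y_A)\quad(A\in\F),\qquad z_A=\Gamma(y_A)-\delta^{3/2}e_1\quad(A\in\G_N\setminus\F).
\]
For $j\le2n$ we have $k\cos\vartheta_j\to\frac12$. The expansions therefore give
\begin{equation}\label{eq:onrim}
 d_j^0(z_A)-h=\begin{cases}o(\delta^2),&A\in\F,\\ (1+o(1))\,\delta^{3/2}/(2k),&A\in\G_N\setminus\F,\end{cases}
 \qquad j\le2n.
\end{equation}
In both cases $z_A=\delta y_Ae_3+o(\delta)$. By \eqref{eq:balance},
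\begin{equation}\label{eq:force}
 h^{-1}\sum_{j\in A}d_j^0(z_A)\grad d_j^0(z_A)=H\delta y_Ae_3+o(\delta).
\end{equation}

\paragraph{One digit per pattern.}
For each $j\le2n$ and each $I\subseteq[j-1]$, apply Lemma~\ref{lem:prism} with
\[
 \xi=\xi_j,\qquad p=\Gamma(y_I+\lambda^j/2),\qquad r=\lambda^{j-1}\delta/100.
\]
Choose $\xi'$ so that the gradient of $d^0(\cdot,\xi')$ at $p$ is the unit vector along $\grad d_j^0(p)-H\lambda^j\delta e_3$. Since $\ip{\grad d_j^0(p)}{e_3}=O(\delta)$,
\[
 \grad w(p)=-H\lambda^j\delta e_3+o(\delta),\qquad \alpha/r=100H\lambda+o(1).
\]
The hypotheses of the lemma hold by the choice of $\lambda$.

Given $A\in\G_N$, take $I=A\cap[j-1]$ and put $\Delta=y_A-y_I-\lambda^j/2$. Then $\lambda^j/4\le|\Delta|\le3\lambda^j/4$, and $\Delta>0$ exactly when $j\in A$. In particular $z_A\in B_r(p)$ for small $\eta$. Write $d_j'=d^0(\cdot,\xi')$ for this prism. As $w(p)=0$ and $\norm w_{C^2}=O(\delta)$,
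\begin{align}
 d_j'(z_A)&=d_j^0(z_A)-H\lambda^j\delta^2\Delta+o(\delta^2),\label{eq:digit}\\
 \grad d_j'(z_A)&=\grad d_j^0(z_A)-H\lambda^j\delta e_3+o(\delta).\label{eq:tilt}
\end{align}
Replace $d_j^0$ by $d_j'$ in \eqref{eq:force} for each $j\in A$ with $j\le2n$. By \eqref{eq:tilt} and the definition of $y_A$, the term $H\delta y_Ae_3$ cancels. What remains is a vector $R_A=o(\delta)$.

\paragraph{Exact balance.}
At $z_A$, consider the map
\[
 (v,v')\longmapsto h^{-1}\bigl(d^0_{2n+1}(z_A)\,v+d^0_{2n+2}(z_A)\,v'\bigr)
\]
on pairs of unit tangent vectors. Both coefficients tend to $1/\sqrt2$, and the two anchor gradients tend to orthogonal vectors. The map is therefore a submersion at that pair of gradients, uniformly for small $\eta$. By the implicit function theorem, rotating the two gradients through angles $o(\delta)$ changes its value by exactly $-R_A$.

For each $A\in\G_N$ and each anchor $j$, realize this rotation by Lemma~\ref{lem:prism}, with $p=z_A$ and $r=\lambda^{2n}\delta/100$. Here $\alpha/r\to0$. Again write $d_j'$ for the distance to the displaced point. We now have
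\begin{equation}\label{eq:exact}
 \sum_{j\in A}d_j'(z_A)\grad d_j'(z_A)=0\qquad(A\in\G_N).
\end{equation}

\paragraph{The prisms do not interfere.}
Distinct sets $I,I'\subseteq[l]$ satisfy $|y_I-y_{I'}|\ge\lambda^l/2$. Hence two prisms of the same pattern, which share the same $r$, have centers at least $40r$ apart. The displacement between the centers is asymptotically parallel to $e_3$, and so orthogonal to $\nu_j$. Their cones thus meet only at the apex $\xi_j$.

Every cone of pattern $j$ lies within $O(\delta)$ of the segment $[o,\xi_j]$. The support of a prism of another pattern $j'$ lies within $O(\delta)$ of the part of $[o,\xi_{j'}]$ at distance at least $1/4$ from $o$. The distance from that part to $[o,\xi_j]$ is at least a constant times $\eta$, and $\eta\gg\delta$. So the support of each prism misses the cones of all the others.

Let $g=(1+\sum\Omega)g_0$, with the sum over all prisms. The supports are disjoint and lie in $B_1(o)\setminus B_{1/4}(o)$. Also $\norm{\sum\Omega}_{C^2}\le100C_0H\lambda+o(1)$. Curvature depends continuously on the two-jet of the conformal factor. The choice of $\lambda$ therefore ensures $|\sec+1|\le\tau$ and $g\ge0.9g_0$. In particular $g$ is a Hadamard metric, and all of its geodesics minimize length. By Lemma~\ref{lem:prism}(b), the $g$-distance $d_j$ equals $d_j'$ in a neighborhood of $z_A$.

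\paragraph{The repertoire.}
Equation \eqref{eq:exact} now says that $x_A=z_A$ for every $A\in\G_N$. The anchors are at distance $(1+o(1))h/\sqrt2$ from $z_A$, so they are active. If $A\in\F$, then \eqref{eq:onrim} and \eqref{eq:digit} show, for $j\le2n$, that $d_j(z_A)<h$ when $j\in A$ and $d_j(z_A)>h$ when $j\notin A$. Thus $A\in\Rep$, and $z_A$ is $h/2$-novel. If $A\in\G_N\setminus\F$, the same equations give $d_j(z_A)>h$ for all $j\le2n$, so $A\notin\Rep$.

Finally, the directions $\nu_j$ are separated by angles of at least $\eta$. The hyperbolic law of cosines gives
\[
 d^0(\xi_i,\xi_j)\ge(a_i+a_j)h-O(\log(1/\eta))\ge1.4h.
\]
Since $g\ge0.9g_0$, distinct patterns are more than $h$ apart. Hence $\Rep$ is admissible.
\end{proof}

\section{Passing to closed manifolds}\label{app:closed}

We use one classical fact: in each dimension $m\ge2$, there are closed hyperbolic manifolds of arbitrarily large injectivity radius. It follows from the existence of cocompact lattices \citep{borel} and their residual finiteness, by passing to finite covers.

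\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Let $(\M,g)$ be one of the constructed Hadamard manifolds. Choose a point $o$ and a radius $R$ so that all supports lie in $B_{R/2}(o)$. We first make the curvature constant outside a compact set, without changing $B_R(o)$.

Write $g=dr^2+g_r$ in polar coordinates about $o$. Let $\hat g_r$ be a smooth family of metrics on $S^{m-1}$ that equals $g_r$ for $r\le R+1$ and the unit round metric for $r\ge R+2$. For large $k$, choose a smooth convex nondecreasing function $w$ with $w=1$ on $[0,R]$ and $w(r)=\sinh(kr)/k$ for $r\ge R+1$. This is possible because $0<w(R+1)-1<w'(R+1)$. Put
\[
 \hat g=dr^2+\hat g_r,\qquad \tilde g=dr^2+w(r)^2\hat g_r,\qquad \lambda=w'/w.
\]
If $J$ is the shape operator of the $r$-spheres for $\hat g$, then for $\tilde g$ it is $J+\lambda I$. Any tangent plane has a $\tilde g$-orthonormal basis $v/w$ and $X=\cos\alpha\,u/w+\sin\alpha\,\partial_r$, where $u,v$ are $\hat g_r$-orthonormal. Let $J_{uv}$ be the $2\times2$ matrix of the form $\hat g_r(J\cdot,\cdot)$ on $u,v$. The Gauss, Codazzi and Riccati equations give the $\tilde g$-curvature of this plane as
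\begin{align*}
 \hat g(X,X)\,\sec_{\hat g}(v,X)
 &-\sin^2\alpha\,\bigl[w''/w+2\lambda\,\hat g_r(Jv,v)\bigr]\\
 &-\cos^2\alpha\,\bigl[(1-w^{-2})\det J_{uv}+\lambda\tr J_{uv}+\lambda^2\bigr].
\end{align*}
For $r\le R+1$, we have $\hat g=g$ and $J\succ0$, so every term is nonpositive. For $R+1\le r\le R+2$, the curvature of $\hat g$ and the operator $J$ are bounded independently of $k$, and the expression is $-k^2+O(k)<0$. For $r\ge R+2$, $\tilde g$ is the polar form of the metric of constant curvature $-k^2$.

Take a closed manifold of constant curvature $-k^2$ with injectivity radius greater than $2R+3$. Replace the metric on a ball of radius $R+2$ by $\tilde g$. The result is smooth and has $\sec\le0$. A noncontractible loop either avoids the replaced ball or crosses the shell $R+2\le r\le2R+3$ twice. In both cases its length exceeds $2R$. Under nonpositive curvature there are no conjugate points and no contractible geodesic loops, so the injectivity radius is at least $R>h$.

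The ball $B_R(o)$ is unchanged. Distances and minimizing geodesics between points of $B_{R/2}(o)$ are therefore unchanged as well. The supports, their convexity, the score and the memories are the same as on $\M$.
\end{proof}

\end{document}
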